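# On the Justification of the Algorithm for Immobility Orders in Convex SIP Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DIO algorithm of Kostyukova, Tchemisova and Yermalinskaya computes the immobility orders of a convex Semi-Infinite Programming (SIP) problem whose constraints depend smoothly on an index from a compact interval. We give a short, self-contained proof that the algorithm is finite and correct. The assumptions are the original ones: at some feasible point the constraint function has only zeros of finite order, and the endpoints of the interval are not immobile. The proof differentiates an average of constraint functions instead of the constraint function at an averaged point, which removes the longest part of the original argument. The same device proves the Implicit Optimality Criterion under the same assumptions.

**Keywords:** Convex Semi-Infinite Programming, immobile index, immobility order, DIO algorithm, Slater condition, optimality criterion.

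## 1 Introduction

When a convex program violates the Slater condition, the constraints that are active on the whole feasible set require special treatment. For finitely many constraints this idea underlies the optimality test of (Abrams and Kerzner, 1978), and for conic constraints it leads to facial reduction (Borwein and Wolkowicz, 1981). In a SIP problem with constraints $f(x,t)\le 0$, $t\in T$, several derivatives of $f$ with respect to the index $t$ may also vanish on the whole feasible set. The *immobility order* of $t$ records how many do.

For an interval $T$, these orders and the DIO algorithm that determines them are due to Kostyukova, Tchemisova and Yermalinskaya (2005, 2008, 2010). The approach was later extended to polyhedral index sets (Kostyukova and Tchemisova, 2019) and to copositive problems (Kostyukova and Tchemisova, 2021). Our subject is Theorem 3.4 of (Kostyukova et al., 2008), which states that the algorithm is correct.

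The difficult half of that theorem is the construction of a feasible point showing that the computed orders are not too small. The original proof takes a convex combination $y$ of the auxiliary points found by the algorithm and determines the exact orders of the zeros of $f(y,\cdot)$ at the active indices. This is laborious, because $y$ need not be feasible and the $t$-derivatives of $f$ need not be convex in $x$. The argument separates cases by parity, returns to earlier iterations of the algorithm, and is then invoked again for a second point.

We show that no derivative of $f(y,\cdot)$ has to be examined. By convexity, $f(y,\cdot)$ lies below the average $h$ of the constraint functions at the auxiliary points, and the derivatives of $h$ are known by linearity. This upper bound already produces a feasible point, and at a feasible point the required equalities hold automatically. The only tools are Taylor's formula, compactness and the definition of convexity.

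Section 2 gives the definitions and the two assumptions. Section 3 describes the algorithm, and Subsection 3.2 contains the entire proof of the main theorem. Section 4 treats the Implicit Optimality Criterion, and Section 5 compares the proof with the original one.

## 2 Immobile indices and their orders

We study the problem
$$
c(x)\longrightarrow\min,\qquad \text{s.t. } f(x,t)\le 0,\quad t\in T=[t_*,t^*], \tag{2.1}
$$
where $x\in\mathbb R^n$ and $t_*<t^*$. The functions $c$ and $f(\cdot,t)$ are convex on $\mathbb R^n$. Each $f(x,\cdot)$ is sufficiently smooth, meaning that the derivatives $f^{(s)}(x,t)=\partial^sf(x,t)/\partial t^s$ used below exist and are continuous in $t$; here $f^{(0)}=f$. We write $X$ for the feasible set and $T_a(x)=\{t\in T: f(x,t)=0\}$ for the set of active indices of $x\in X$.

The following definitions and assumptions are those of (Kostyukova et al., 2008).

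**Definition 2.1.** An index $t\in T$ is *immobile* if it is active at every $x\in X$.

**Definition 2.2.** An integer $q(t)\ge -1$ is the *immobility order* of $t\in T$ if

1. $f^{(s)}(x,t)=0$ for all $x\in X$ and $0\le s\le q(t)$;
2. $f^{(q(t)+1)}(x,t)\ne0$ for some $x\in X$.

For $q(t)=-1$ the first condition is void.

**Assumption 1.** There is $\bar x\in X$ such that every zero of $f(\bar x,\cdot)$ in $T$ has finite order.

**Assumption 2.** The endpoints of $T$ are not immobile, that is, $q(t_*)=q(t^*)=-1$.

Zeros of finite order are isolated, so the compact set $T_a(\bar x)$ is finite.

We use Taylor's formula in the following form. If $g$ is smooth on $T$, $\tau\in T$, $m\ge0$, and $g^{(s)}(\tau)=0$ for $0\le s<m$, then
$$
g^{(m)}(\tau)=m!\,\lim_{t\to\tau}\frac{g(t)}{(t-\tau)^m}. \tag{2.2}
$$
If, in addition, $m$ is even and $g^{(m)}(\tau)<0$, it follows that $g\le0$ in a neighborhood of $\tau$. Limits and neighborhoods are always taken in $T$.

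## 3 The DIO algorithm

Throughout this section Assumptions 1 and 2 hold. Fix any $\bar x$ as in Assumption 1 and write $T_a(\bar x)=\{t_i: i\in I\}$, with $I$ finite.

### 3.1 Description of the algorithm

If $I=\emptyset$, the output is $q(t)=-1$ for all $t\in T$. Otherwise the algorithm starts with $k=0$ and $q_i^{(0)}=-1$, $i\in I$.

*Iteration $k$.* Form the set
$$
X^{(k)}=\bigl\{z\in\mathbb R^n:\ f^{(s)}(z,t_i)=0 \text{ for } 0\le s\le q_i^{(k)},\ \ f^{(q_i^{(k)}+1)}(z,t_i)\le0,\ \ i\in I\bigr\}.
$$
For each $i\in I$, consider the problem
$$
f_i^{(k)}(z):=f^{(q_i^{(k)}+1)}(z,t_i)\longrightarrow\min,\qquad\text{s.t. } z\in X^{(k)}. \tag{3.1}
$$
Let $x^{(i)}$ be a minimizer or, if there is none, any point of $X^{(k)}$ where $f_i^{(k)}$ is negative. Put $I^{(k)}=\{i\in I: f_i^{(k)}(x^{(i)})=0\}$.

If $I^{(k)}\neq\emptyset$, go to iteration $k+1$ with
$$
q_i^{(k+1)}=q_i^{(k)}+2,\quad i\in I^{(k)};\qquad q_i^{(k+1)}=q_i^{(k)},\quad i\in I\setminus I^{(k)}.
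$$
If $I^{(k)}=\emptyset$, stop with the output
$$
q(t_i)=q_i^{(k)},\quad i\in I;\qquad q(t)=-1,\quad t\in T\setminus T_a(\bar x). \tag{3.2}
$$

All the numbers $q_i^{(k)}+1$ are even. Since $f_i^{(k)}\le0$ on $X^{(k)}$, the points $x^{(i)}$ can be chosen whenever $X^{(k)}\ne\emptyset$, and
$$
i\in I^{(k)}\iff f_i^{(k)}\text{ vanishes identically on }X^{(k)}. \tag{3.3}
$$

### 3.2 Justification of the algorithm

**Lemma 3.1.** *At every iteration $X\subset X^{(k)}$, and the algorithm stops after finitely many iterations.*

**Proof.** The inclusion is clear for $k=0$. Suppose that it holds for $k$. Take $i\in I^{(k)}$ and let $m=q_i^{(k)}+1$, an even number. By the inclusion and (3.3),
$$
f^{(s)}(x,t_i)=0,\qquad 0\le s\le m,\quad x\in X.
$$
In particular $t_i$ is immobile, so it is interior to $T$ by Assumption 2. Let $x\in X$. Since $f(x,\cdot)\le0$ and $(t-t_i)^{m+1}$ changes sign at $t_i$, formula (2.2) gives $f^{(m+1)}(x,t_i)=0$. Applied once more, it gives $f^{(m+2)}(x,t_i)\le0$. Thus $x$ satisfies the conditions that $X^{(k+1)}$ imposes at $t_i$. The conditions for $i\notin I^{(k)}$ do not change, so $X\subset X^{(k+1)}$.

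Because $\bar x\in X^{(k)}$, each $q_i^{(k)}$ is less than the order of the zero $t_i$ of $f(\bar x,\cdot)$. Every non-final iteration increases one of these integers, so the algorithm stops. □

**Lemma 3.2.** *Let $x\in X$ and $y\in\mathbb R^n$. Let $h$ be a continuous function such that $f(y,\cdot)\le h$ on $T$ and $h\le0$ on an open neighborhood $U$ of $T_a(x)$. Then for some $\varepsilon\in(0,1)$ the point $x_\varepsilon=(1-\varepsilon)x+\varepsilon y$ is feasible and $T_a(x_\varepsilon)\subset T_a(x)$.*

**Proof.** By convexity,
$$
f(x_\varepsilon,t)\le(1-\varepsilon)f(x,t)+\varepsilon h(t),\qquad t\in T. \tag{3.4}
$$
The right-hand side is nonpositive on $U$ and negative on $U\setminus T_a(x)$. On the compact set $T\setminus U$ we have $f(x,\cdot)\le-\delta$ and $h\le M$ for some $\delta,M>0$. So the right-hand side is negative there too, once $\varepsilon<\delta/(\delta+M)$. □

**Theorem 3.3.** *Under Assumptions 1 and 2, the DIO algorithm is finite, and for every $t\in T$ its output $q(t)$ is the immobility order of $t$. Moreover, there is a single point $\tilde x\in X$ such that*
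$$
f^{(q(t)+1)}(\tilde x,t)<0,\qquad t\in T. \tag{3.5}
$$

**Proof.** If $I=\emptyset$, take $\tilde x=\bar x$. Let $I\ne\emptyset$. Lemma 3.1 gives finiteness and shows that the output (3.2) satisfies condition 1 of Definition 2.2. It remains to prove (3.5), which implies condition 2.

Write $q_i=q(t_i)$, take the points $x^{(j)}$ of the last iteration, and put
$$
y=\frac1{|I|}\sum_{j\in I}x^{(j)},\qquad h(t)=\frac1{|I|}\sum_{j\in I}f(x^{(j)},t).
$$
Then $f(y,\cdot)\le h$ by convexity. All the points $x^{(j)}$ lie in the last set $X^{(k)}$, and $f^{(q_i+1)}(x^{(i)},t_i)<0$ by the stopping rule. Differentiating the sum term by term, we obtain
$$
h^{(s)}(t_i)=0,\quad 0\le s\le q_i,\qquad h^{(q_i+1)}(t_i)<0,\qquad i\in I. \tag{3.6}
$$
Since $q_i+1$ is even, $h\le0$ near each $t_i$. Lemma 3.2 therefore gives a feasible point $\tilde x=(1-\varepsilon)\bar x+\varepsilon y$ with $T_a(\tilde x)\subset T_a(\bar x)$. This proves (3.5) for $t\notin T_a(\bar x)$.

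Now fix $i\in I$. From (3.4) and $f(\bar x,\cdot)\le0$ we have
$$
f(\tilde x,t)\le\varepsilon h(t),\qquad t\in T.
$$
The derivatives of orders $0,\dots,q_i$ of both sides vanish at $t_i$: on the left by Lemma 3.1, because $\tilde x$ is feasible, and on the right by (3.6). Divide by the even power $(t-t_i)^{q_i+1}$ and let $t\to t_i$. By (2.2),
$$
f^{(q_i+1)}(\tilde x,t_i)\le\varepsilon\,h^{(q_i+1)}(t_i)<0. \qquad\square
$$

### 3.3 Further properties of the algorithm

Theorem 3.3 contains both Theorem 3.4 and Proposition 3.5 of (Kostyukova et al., 2008). Propositions 3.6 and 3.7 of that paper were not needed above, but they now have short proofs as well.

**Proposition 3.4.** *Under Assumptions 1 and 2, the Slater condition (the existence of $x$ with $f(x,\cdot)<0$ on $T$) holds exactly when no index is immobile.*

**Proof.** A Slater point has no active indices, so its existence excludes immobile ones. Conversely, if no index is immobile, then $q\equiv-1$, and $\tilde x$ is a Slater point by (3.5). □

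**Proposition 3.5.** *Under Assumptions 1 and 2, at every iteration the set $X^{(k)}$ is convex and the functions $f_i^{(k)}$ are convex on it.*

**Proof.** This is clear for $k=0$; assume it for $k$. Let $x,x'\in X^{(k+1)}\subset X^{(k)}$ and $\lambda\in[0,1]$. Then $z=(1-\lambda)x+\lambda x'$ lies in $X^{(k)}$, and
$$
g:=f(z,\cdot)-(1-\lambda)f(x,\cdot)-\lambda f(x',\cdot)\le0 .
$$
For $i\notin I^{(k)}$, neither the conditions at $t_i$ nor the objective function changes. For $i\in I^{(k)}$, put $m=q_i^{(k)}+1$. By (3.3), the derivatives of orders $0,\dots,m$ of all three terms of $g$ vanish at $t_i$. As in Lemma 3.1, this forces $g^{(m+1)}(t_i)=0$ and $g^{(m+2)}(t_i)\le0$. Hence
$$
f^{(m+1)}(z,t_i)=0,\qquad f_i^{(k+1)}(z)\le(1-\lambda)f_i^{(k+1)}(x)+\lambda f_i^{(k+1)}(x')\le0,
$$
which proves both assertions for $k+1$. □

### 3.4 An example

Let $T=[-1,1]$, $x\in\mathbb R^2$, and
$$
f(x,t)=(1-t^2)x_1^2+t^2x_2+t^4(x_2^2-1).
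$$
For $\bar x=(0,0)$ we have $f(\bar x,t)=-t^4$. Both assumptions hold, and the only active index is $t_1=0$.

At iteration $0$, the objective $x_1^2$ vanishes on $X^{(0)}=\{x:x_1=0\}$, so $q_1^{(1)}=1$. At iteration $1$, the objective $f^{(2)}(x,0)=2(x_2-x_1^2)$ is unbounded below on $X^{(1)}=\{x:x_1=0,\ x_2\le0\}$. We may choose $x^{(1)}=(0,-2)$, and the algorithm stops with $q(0)=1$.

Here $y=(0,-2)$ and $h(t)=-2t^2+3t^4$. Both features mentioned in the Introduction occur: $y$ is infeasible, and $f^{(2)}(\cdot,0)$ is not convex on $\mathbb R^2$. With $\varepsilon=1/4$ the right-hand side of (3.4) equals $-t^2/2$. Thus $\tilde x=(0,-1/2)$ is feasible, it has no active index other than $0$, and $f^{(2)}(\tilde x,0)=-1<0$.

## 4 Application to the Implicit Optimality Criterion

Given $x^0\in X$, consider the problem
$$
\begin{gathered}
c(x)\longrightarrow\min,\\
\text{s.t. } f^{(s)}(x,t)=0,\ \ 0\le s\le q(t),\qquad f^{(q(t)+1)}(x,t)\le0,\qquad t\in T_a(x^0).
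\end{gathered} \tag{4.1}
$$
When $T_a(x^0)$ is finite, (4.1) is an ordinary nonlinear program. In that case the next theorem is the criterion of (Kostyukova et al., 2005), quoted as Theorem 4.1 in (Kostyukova et al., 2008). The proof below does not use finiteness of $T_a(x^0)$.

**Theorem 4.1.** *Under Assumptions 1 and 2, a point $x^0\in X$ solves (2.1) if and only if it solves (4.1).*

**Proof.** Every $x\in X$ is feasible for (4.1). Indeed, the constraints at the indices $t_i$ hold by Lemma 3.1, and at any other index the only constraint is $f(x,t)\le0$. So if $x^0$ solves (4.1), it solves (2.1).

Conversely, suppose that $z$ is feasible for (4.1) and $c(z)<c(x^0)$. Take $\tilde x$ from Theorem 3.3 and put
$$
y=(1-\lambda)z+\lambda\tilde x,\qquad h=(1-\lambda)f(z,\cdot)+\lambda f(\tilde x,\cdot),
$$
with $\lambda\in(0,1)$ so small that $(1-\lambda)c(z)+\lambda c(\tilde x)<c(x^0)$. By convexity, $c(y)<c(x^0)$ and $f(y,\cdot)\le h$.

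At each $t\in T_a(x^0)$ the derivatives of $h$ of orders $0,\dots,q(t)$ vanish, and the derivative of the even order $q(t)+1$ is negative by (3.5). Hence $h\le0$ on a neighborhood of $T_a(x^0)$. By Lemma 3.2, $(1-\varepsilon)x^0+\varepsilon y\in X$ for some $\varepsilon\in(0,1)$. The value of $c$ at this point is less than $c(x^0)$, so $x^0$ does not solve (2.1). □

## 5 Discussion

Several ingredients of the proof come from (Kostyukova et al., 2008). Our Lemma 3.1 is their Lemma 3.1, reproved by the same induction, together with their observation on finiteness. The points $y$ and $\tilde x$ and the inequality $f(y,\cdot)\le h$ also appear there. Lemma 3.2 is the standard small-step argument of convex programming, stated for a majorant of the constraint function. Averaging points at which different constraints are strict is classical.

The simplification lies in the order of the steps. The original proof first determines the derivatives of $f(y,\cdot)$ and then deduces feasibility of $\tilde x$. Here feasibility comes first, from the majorant alone. Lemma 3.1 can then be applied to $\tilde x$ itself, and it supplies all the equalities. As a result, the following parts of the original proof are not needed:

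- its Lemma 3.2, with the separate upper and lower bounds on the orders, the two parity cases, and the choice of an earliest offending iteration (formulas (3.16)–(3.30) there);
- its Corollary 3.3 and the analysis of the step-size function $\alpha(t)$, whose role is taken by (3.6) and (3.4);
- the second application of the method of that lemma, to $\tilde x$.

One could instead shorten the original proof by first establishing convexity of the auxiliary problems (3.1), but this costs a further induction over the iterations. The proof of Theorem 3.3 avoids that as well. It applies convexity only to the given functions $f(\cdot,t)$, and after Lemma 3.1 it refers only to the last iteration.

This comparison concerns the argument of (Kostyukova et al., 2008). The papers of 2005, 2010 and 2019 are cited for their results, and we have not examined their proofs.

## References

Abrams, R. A. and Kerzner, L. 1978. A simplified test for optimality, *J. Optim. Theory Appl.* **25**: 161–170.

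Borwein, J. M. and Wolkowicz, H. 1981. Characterization of optimality for the abstract convex program with finite dimensional range, *J. Austral. Math. Soc. Ser. A* **30**: 390–411.

Kostyukova, O. I. and Tchemisova, T. V. 2019. Algorithmic determination of immobile indices in convex SIP problems with polyhedral index sets, University of Aveiro repository, hdl:10773/25231.

Kostyukova, O. I. and Tchemisova, T. V. 2021. Face reduction and the immobile indices approaches to regularization of linear Copositive Programming problems, arXiv:2109.00080.

Kostyukova, O. I., Tchemisova, T. V. and Yermalinskaya, S. A. 2005. Convex semi-infinite programming: Implicit Optimality Criterion based on the concept of immobile points, *Technical Report, University of Aveiro* **05/I-38**.

Kostyukova, O. I., Tchemisova, T. V. and Yermalinskaya, S. A. 2008. On the algorithm of determination of immobile indices for convex SIP problems, *Int. J. Appl. Math. Stat.* **13**: 13–33.

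Kostyukova, O. I., Tchemisova, T. V. and Yermalinskaya, S. A. 2010. Convex semi-infinite programming: implicit optimality criterion based on the concept of immobile indices, *J. Optim. Theory Appl.* **145**: 325–342.
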